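\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\Rd}{{\mathbb R}^d}
\newcommand{\Zd}{{\mathbb Z}^d}
\newcommand{\cN}{{\mathcal N}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title[Sampling with Minimal Pointwise Noise]{Sampling with Minimal Pointwise Noise in a Reproducing Kernel Subspace of $L^2(\Rd)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we ask where noisy samples should be taken, at a given density $D$, in order to minimize the largest pointwise variance of an unbiased linear reconstruction. Repeated samples are allowed. The signals lie in the range of an idempotent integral operator on $L^2(\Rd)$ whose kernel is continuous and has an integrable off-diagonal majorant. If the space has rate of innovation $\rho>0$ and $D>\rho$, we show that the least noise amplification lies between $\rho/D$ and $\rho/(D-\rho)$. Over this class of spaces, both bounds are optimal for every ratio $D/\rho$. We also show that relatively-separated sampling with bounded pointwise noise is necessarily stable when $d\le 2$ and the majorant has a finite moment of order $d/2$, and that both restrictions are needed. Under these restrictions, nearly minimal noise is compatible with a bounded condition number; for each $d\ge3$ there is a shift-invariant space in which it is not. In the Fock space on the plane, the least noise at density $1+\eps$ has order $\log(1/\eps)$ as $\eps\to0$.
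\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

A sampling theorem should say which data determine a signal and how errors in the data spread to the reconstruction. Both questions have long been studied for band-limited signals, for shift-invariant spaces \cite{AG}, and for signals with finite rate of innovation \cite{VMB}. Nashed and Sun \cite{NS} proposed a model that needs no translation invariance and contains non-uniform splines and localized shift-invariant spaces. Their signals form the range of an idempotent integral operator.

\bigskip
We work with this model in $L^2:=L^2(\Rd)$, over the real or the complex numbers. Let
\begin{equation}\label{T.def}
Tf(x)=\int_{\Rd}K(x,y)f(y)dy,\qquad T^2=T\ne0,\qquad V:=TL^2 .
\end{equation}
The kernel need not be Hermitian. We assume throughout that $K$ is continuous and that
\begin{equation}\label{H.def}
H(t):=\sup\big\{|K(x,y)|:\ x-y-t\in[-1,1]^d\big\}\quad\text{is integrable.}
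\end{equation}
All spaces that satisfy the decay and regularity conditions of \cite{NS} are of this kind, see the Appendix. The (upper) {\em rate of innovation} of $V$ is
\begin{equation}\label{rho.def}
\rho:=\limsup_{L\to\infty}\ \sup_{Q}\ L^{-d}\re\int_QK(x,x)dx,
\end{equation}
where $Q$ runs over the open cubes of side $L$. For a shift-invariant space with orthonormal generators, $\rho$ is the number of generators.

\bigskip
Samples are taken on a countable family $\Gamma$ of points of $\Rd$. A point may be repeated, and it then carries several independent measurements. We call $\Gamma$ {\em relatively-separated} if
$$B_\Gamma:=\sup_{x\in\Rd}\#\big(\Gamma\cap(x+[0,1]^d)\big)<\infty .$$
Its upper Beurling density is $D(\Gamma):=\limsup_{L\to\infty}\sup_QL^{-d}\#(\Gamma\cap Q)$. The family is {\em stable} if there are positive constants $A$ and $A'$ with
\begin{equation}\label{stable.def}
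A\|f\|_2^2\le\sum_{\gamma\in\Gamma}|f(\gamma)|^2\le A'\|f\|_2^2\quad\text{for all }f\in V.
\end{equation}
We write $\cond(\Gamma)$ for the least value of $A'/A$, and set $\cond(\Gamma)=\infty$ if $\Gamma$ is not stable.

\bigskip
Suppose that we observe $f(\gamma)+\epsilon(\gamma)$, $\gamma\in\Gamma$, where the noises are independent with mean zero and variance $\sigma^2$. An estimate $\sum_\gamma c_\gamma(f(\gamma)+\epsilon(\gamma))$ of $f(x)$, with $c\in\ell^2(\Gamma)$, has variance $\sigma^2\|c\|_2^2$. By the Riesz representation theorem, the least variance among such estimates that are unbiased on $V$ is
$$\sigma^2\sup\Big\{|f(x)|^2:\ f\in V,\ \sum_{\gamma\in\Gamma}|f(\gamma)|^2\le1\Big\}.$$
For stable $\Gamma$ it is attained, at all points at once, by least squares. The supremum of this variance over $x$ is $\sigma^2N(\Gamma)$, where the {\em noise amplification} $N(\Gamma)\in(0,\infty]$ is the least constant in
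\begin{equation}\label{N.def}
\|f\|_\infty^2\le N(\Gamma)\sum_{\gamma\in\Gamma}|f(\gamma)|^2\quad\text{for all }f\in V.
\end{equation}

Nashed and Sun point out that spatially dependent noise is harmful in applications, and they compute it for their two algorithms, extending \cite{ALS}. On a fine lattice of density $D$, the variance at $x$ is
\begin{equation}\label{NS.eq}
\frac{\sigma^2}{D}\Big(\int_{\Rd}|K(x,z)|^2dz+o(1)\Big)\quad\text{as }D\to\infty
\end{equation}
\cite[Theorem 5.1]{NS}. In that result the sampling set is given. We ask how far the peaks of the noise can be lowered by choosing it, that is, we ask for the size of
$$\cN_V(D):=\inf\{N(\Gamma):\ D(\Gamma)\le D\}.$$

\bigskip
In Section \ref{density.section}, we show that if $D>\rho>0$ then
\begin{equation}\label{main.eq}
\frac{\rho}{D}\le\cN_V(D)\le\frac{\rho}{D-\rho}
\end{equation}
(see Theorem \ref{density.tm} and Corollary \ref{density.cor}). The kernel enters only through its rate of innovation, and no small-gap condition is needed. For linear splines, for instance, the integral in \eqref{NS.eq} is at least $\sqrt3$ at the knots whichever idempotent is used, while $\rho=1$. In Section \ref{optimal.section}, we show that for each ratio $D/\rho$ and each dimension there are shift-invariant spaces that come arbitrarily close to either end of \eqref{main.eq} (see Theorem \ref{optimal.tm}).

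For a space of finite dimension $r$, the corresponding problem is that of $G$-optimal design. Kiefer and Wolfowitz \cite{KW} solved its continuous version by maximizing a determinant. Designs with $n$ points that are locally optimal for the exchange method of \cite{Fed} have noise amplification at most $r/(n-r+1)$ \cite{MSTX}. See \cite{KPUU} for a related use of these ideas in sampling recovery. In our setting the dimension and the number of samples are infinite, and the samples have to be counted in every large cube. In that setting, necessary density conditions for stable sampling are given in \cite{FGHKR}, and stable sets of nearly critical density are constructed in \cite{BCL,BV}. A stable set has $N(\Gamma)\le A^{-1}\sup_x\|K(x,\cdot)\|_2^2$, but this estimate again involves the peaks in \eqref{NS.eq}. We know of no earlier upper bound in terms of $\rho$ and $D$ alone.

\bigskip
In Section \ref{stability.section}, we ask whether, conversely, a relatively-separated family with $N(\Gamma)<\infty$ must be stable. Consider the kernels with
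\begin{equation}\label{moment.eq}
\int_{\Rd}|t|^sH(t)dt<\infty ,
\end{equation}
where $s\ge0$. We prove that the converse holds for all of them if and only if $d\le2$ and $s\ge d/2$ (see Theorems \ref{stability.tm} and \ref{counter.tm}). The mechanism is the one behind P\'olya's recurrence theorem \cite{LP}. For periodic systems, the question is whether a smooth symbol with square-integrable inverse can degenerate, and questions of that type are familiar from the Balian--Low theorem \cite{NO}. Our proof uses no periodicity.

\bigskip
In Section \ref{condition.section}, we combine the two results. A condition number of order $1/\eps$ always suffices to bring $N(\Gamma)D(\Gamma)$ within a factor $1+\eps$ of its lower bound $\rho>0$. A bounded condition number suffices if $d\le2$ and \eqref{moment.eq} holds with $s=d/2$. For $d\ge3$ the order $1/\eps$ can be necessary, even when $H$ has compact support (see Theorem \ref{condition.tm}).

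\bigskip
For an individual space, \eqref{main.eq} gives the asymptotics of $\cN_V(D)$ as $D\to\infty$, but it does not determine the behavior as $D\downarrow\rho$. In Section \ref{fock.section}, we settle this for the Fock space on the plane, where the growth is logarithmic (see Theorem \ref{fock.tm}). By comparison, the condition number of the square lattice of density $1+\eps$ in that space has order $1/\eps$ \cite{BGL}.

\bigskip
The Appendix collects the elementary properties of $V$ that we use. We write $k_x\in V$ for the function with $f(x)=\langle f,k_x\rangle$ for all $f\in V$, and $k\otimes k$ for the operator $f\mapsto\langle f,k\rangle k$. Unless stated otherwise, $C$ and $c$ are positive constants that depend only on $K$ and $d$.

\section{Sampling density and pointwise noise in a reproducing kernel space}\label{density.section}

In this section, we construct sampling families with prescribed stability and noise bounds, and we give the corresponding necessary density.

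\begin{thm}\label{density.tm}
Let $K$ be a continuous kernel satisfying \eqref{T.def} and \eqref{H.def}, and let $\rho$ be the rate of innovation of $V$.
\begin{itemize}
\item[(i)] For any $a\ge0$ and $b>0$ there is a relatively-separated family $\Gamma$ such that
\begin{equation}\label{density.eq1}
a\|f\|_2^2+b\|f\|_\infty^2\le\sum_{\gamma\in\Gamma}|f(\gamma)|^2\quad\text{for all }f\in V
\end{equation}
and
\begin{equation}\label{density.eq2}
D(\Gamma)\le(1+b)\Big(\rho+\frac ab\Big).
\end{equation}
If $b\ge1$, this family also satisfies $B_\Gamma\le C(a+b)$.
\item[(ii)] If $\Gamma$ is relatively-separated and $N(\Gamma)<\infty$, then
$$\rho\le\min(1,N(\Gamma))\,D(\Gamma).$$
\end{itemize}
\end{thm}

Taking $a=0$ and $b=D/\rho-1$ gives the following result.

\begin{cor}\label{density.cor}
Let $V$ be as in Theorem \ref{density.tm}, with $\rho>0$. Then $\cN_V(D)=\infty$ for $D<\rho$, and \eqref{main.eq} holds for $D>\rho$. In particular, $\rho=\lim_{D\to\infty}D\,\cN_V(D)$ depends on $V$ only.
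\end{cor}

\begin{rem}
At density $2\rho$ there is a family with $N(\Gamma)\le1$, so the reconstruction is nowhere noisier than a single sample. By Theorem \ref{optimal.tm}, no oversampling factor smaller than $2$ has this property for all spaces.
\end{rem}

\begin{rem}
Under the regularity condition of \cite{NS}, the bounds \eqref{main.eq} remain true if the infimum is restricted to stable sets of distinct points. Indeed, take $0<b<D/\rho-1$, and take $a>0$ so small that \eqref{density.eq2} gives $D(\Gamma)\le D$. Move each $\gamma$ to a point $\gamma'$ at distance at most $\delta$, so that the new points are distinct. The density does not change, and $\sup_\gamma\|K(\gamma',\cdot)-K(\gamma,\cdot)\|_1\to0$ as $\delta\to0$. By the Cauchy--Schwarz inequality and \eqref{bessel.eq},
$$\sum_\gamma|f(\gamma')-f(\gamma)|^2\le o(1)\|f\|_2^2\le o(1)\,a^{-1}\sum_\gamma|f(\gamma)|^2 .$$
Hence \eqref{density.eq1} holds for the new set up to a factor $1+o(1)$.
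\end{rem}

To prove Theorem \ref{density.tm}, we need a local substitute for the fact that the trace of a projection is its rank. The double counting in its proof goes back to density arguments for frames (cf.\ \cite{FGHKR}), and is closest to the argument for Fekete points in \cite{LO}. It uses no decay of the second kernel $R$.

\begin{lem}\label{trace.lem}
Let $\nu=\sum_{\gamma\in\Gamma}\delta_\gamma+w(x)dx$, where $\Gamma$ is relatively-separated and $w$ is bounded and real. Assume that the operator $S$ on $V$ given by $\langle Sf,g\rangle=\int f\bar g\,d\nu$ is positive and invertible, and set $R(x,y):=\langle S^{-1}k_y,k_x\rangle$. Then
\begin{equation}\label{trace.eq1}
R(x,x)=\sup\Big\{|f(x)|^2:\ f\in V,\ \int|f|^2d\nu\le1\Big\}.
\end{equation}
If $R(x,x)\le u$ for all $x$, then every bounded Borel function $\eta$ with compact support satisfies
\begin{multline}\label{trace.eq2}
\Big|\int\eta(y)R(y,y)d\nu(y)-\int\eta(x)K(x,x)dx\Big|\\
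\le u\int H(t)\int|\eta(y)-\eta(y-t)|\,d|\nu|(y)\,dt .
\end{multline}
\end{lem}

\begin{proof}
For $f\in V$ we have
$$f(x)=\langle Sf,S^{-1}k_x\rangle=\int R(x,y)f(y)d\nu(y).$$
The Cauchy--Schwarz inequality for the inner product $\langle S\cdot,\cdot\rangle$ gives \eqref{trace.eq1} and $|R(x,y)|\le u$. Both $K(\cdot,x)$ and $R(\cdot,y)=S^{-1}k_y$ belong to $V$, so each kernel reproduces the other:
$$K(x,x)=\int R(x,y)K(y,x)d\nu(y),\qquad R(y,y)=\int K(y,x)R(x,y)dx .$$
By Fubini's theorem, which applies because of \eqref{bessel.eq}, the difference in \eqref{trace.eq2} equals
$$\iint\big(\eta(y)-\eta(x)\big)K(y,x)R(x,y)\,dx\,d\nu(y).$$
Now use $|K(y,x)R(x,y)|\le uH(y-x)$ and put $t=y-x$.
\end{proof}

For $L\ge1$ define
$$\theta(L):=\int H(t)\min\Big(1,\frac{1+|t|}{L}\Big)dt,$$
so that $\theta(L)\to0$ as $L\to\infty$. If $Q$ is a cube of side $L$, then $Q\triangle(Q+t)$ is covered by $C\min(L,1+|t|)L^{d-1}$ unit cubes. Thus \eqref{trace.eq2} with $\eta=\chi_Q$ gives
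\begin{equation}\label{trace.eq3}
\Big|\int_QR(y,y)d\nu(y)-\int_QK(x,x)dx\Big|\le Cu\,(B_\Gamma+\|w\|_\infty)\,\theta(L)L^d .
\end{equation}

We now prove Theorem \ref{density.tm}. As in \cite{Fed,KW,MSTX}, we maximize a determinant, but we charge a fixed price for each sample instead of fixing their number. The spectral shift by $a$ plays the role of the lower barrier in \cite{BSS}.

\begin{proof}[Proof of Theorem \ref{density.tm}]
(ii): Apply Lemma \ref{trace.lem} with a constant $w=\tau>0$. By \eqref{trace.eq1}, $R(x,x)\le N(\Gamma)$ for all $x$, and $R(\gamma,\gamma)\le1$ for $\gamma\in\Gamma$. Insert these bounds in \eqref{trace.eq3} and let $\tau\to0$. This gives
$$\re\int_QK(x,x)dx\le\min(1,N(\Gamma))\,\#(\Gamma\cap Q)+CN(\Gamma)B_\Gamma\theta(L)L^d ,$$
and (ii) follows.

\bigskip
(i): {\em Step 1. A variational problem.} Set $M:=a+b\|H\|_1^2$, so that $\|k_x\|_2^2\le(M-a)/b$ by Lemma \ref{basic.lem}. Fix $n\ge1$ and let $Q_n=[-n,n]^d$. For a finite family $F$ of points of $\Rd$, let
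$$\nu_F:=\sum_{\gamma\in F}\delta_\gamma+\big(M\chi_{\Rd\setminus Q_n}(x)-a\big)dx .$$
The associated operator on $V$ is
$$S_F=(M-a)I-M\int_{Q_n}k_x\otimes k_x\,dx+\sum_{\gamma\in F}k_\gamma\otimes k_\gamma .$$
Call $F$ admissible if $S_F$ is positive and invertible. Admissible families exist. Indeed, $x\mapsto k_x$ is norm continuous, so a fine Riemann sum, with weights at most $1$, approximates $M\int_{Q_n}k_x\otimes k_x\,dx$ within $(M-a)/2$ in operator norm. Its nodes form an admissible family.

Since $S_F/(M-a)-I$ is of trace class, we may define for admissible $F$
$$\Phi(F):=(1+1/b)^{-\#F}\det\big(S_F/(M-a)\big)>0 .$$
By monotonicity of the Fredholm determinant on positive operators and by Hadamard's inequality,
$$\det\frac{S_F}{M-a}\le\det\Big(I+\sum_{\gamma\in F}\frac{k_\gamma\otimes k_\gamma}{M-a}\Big)\le\prod_{\gamma\in F}\Big(1+\frac{\|k_\gamma\|_2^2}{M-a}\Big)\le(1+1/b)^{\#F}.$$
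So $\Phi\le1$, and there is an admissible $F_n$ with $\Phi(F)\le(1+1/n)\Phi(F_n)$ for all admissible $F$. Let $R_n$ be the kernel of Lemma \ref{trace.lem} for $\nu_{F_n}$.

Adding a point $x$ to $F_n$ preserves admissibility and multiplies the determinant by $1+R_n(x,x)$. Therefore
\begin{equation}\label{density.pf1}
R_n(x,x)\le u_n:=(1+1/n)(1+1/b)-1\quad\text{for all }x\in\Rd .
\end{equation}
If $\gamma\in F_n$ and $R_n(\gamma,\gamma)<1$, then removing one copy of $\gamma$ preserves admissibility and multiplies the determinant by $1-R_n(\gamma,\gamma)$. Therefore
\begin{equation}\label{density.pf2}
R_n(\gamma,\gamma)\ge l_n:=1-\frac{(1+1/n)b}{1+b}\quad\text{for all }\gamma\in F_n ,
\end{equation}
the case $R_n(\gamma,\gamma)\ge1$ being trivial. Note that $u_n\to1/b$ and $l_n\to1/(1+b)$. From now on, $n$ is so large that $u_n\le2/b$ and $l_n\ge1/(2+2b)$.

\smallskip
{\em Step 2. Uniform separation.} Fix $L\ge1$ with $16\cdot3^d(1+1/b)\theta(L)\le1$. Let $m$ be the largest number of points of $F_n$ in a closed cube of side $L$, and let $Q$ be a cube where it is attained. The function $\eta(x)=\max(0,1-\dist(x,Q)/L)$ is $1/L$-Lipschitz and is supported in $3^d$ cubes of side $L$. Hence
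$$\int|\eta(y)-\eta(y-t)|\,d|\nu_{F_n}|(y)\le2\cdot3^d(m+ML^d)\min(1,|t|/L).$$
By \eqref{trace.eq2}, \eqref{density.pf1} and \eqref{density.pf2},
$$l_nm\le(3L)^d(\|K\|_\infty+au_n)+2\cdot3^du_n\theta(L)(m+ML^d).$$
Our choice of $L$ gives $2\cdot3^du_n\theta(L)\le l_n/2$. Consequently
\begin{equation}\label{density.pf3}
B_{F_n}\le m\le4(1+b)(3L)^d\big(\|K\|_\infty+2a/b\big)+ML^d .
\end{equation}
This bound does not depend on $n$. For $b\ge1$ we can choose $L$ independently of $a$ and $b$, and the bound is then at most $C(a+b)$.

\smallskip
{\em Step 3. Passage to the limit.} By \eqref{density.pf3}, along a subsequence the counting measures of $F_n$ converge vaguely to the counting measure of a family $\Gamma$ with $B_\Gamma\le2^d\sup_nB_{F_n}$. For $f\in V$, \eqref{trace.eq1} and \eqref{density.pf1} give
$$a\|f\|_2^2+u_n^{-1}\|f\|_\infty^2\le\sum_{\gamma\in F_n}|f(\gamma)|^2+M\int_{\Rd\setminus Q_n}|f(x)|^2dx .$$
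The integral tends to zero. The sum tends to $\sum_{\gamma\in\Gamma}|f(\gamma)|^2$, because $f$ is continuous and the tails are uniformly small by \eqref{density.pf3} and \eqref{local.eq}. This proves \eqref{density.eq1}.

Finally, let $Q$ be an open cube of any side $L\ge1$. By \eqref{trace.eq3}--\eqref{density.pf3},
$$l_n\#(F_n\cap Q)\le\re\int_QK(x,x)dx+au_nL^d+C'\theta(L)L^d,$$
where $C'$ depends only on $K$, $d$, $a$ and $b$. Since $Q$ is open, $\#(\Gamma\cap Q)\le\liminf\#(F_n\cap Q)$ along the subsequence. Thus
$$\frac{\#(\Gamma\cap Q)}{1+b}\le\re\int_QK(x,x)dx+\frac abL^d+C'\theta(L)L^d ,$$
which proves \eqref{density.eq2}.
\end{proof}

\section{Optimality of the noise bounds}\label{optimal.section}

In this section, we show that \eqref{main.eq} is the best estimate possible in terms of $\rho$ and $D$. Here and below, {\em bumps} $\psi_0,\psi_1,\ldots$ are continuous nonnegative functions with maximum $1$ and with disjoint supports in $(0,1)^d$. A {\em peak} of a bump is a chosen point where it equals $1$.

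\begin{thm}\label{optimal.tm}
Let $d\ge1$ and $\lambda>1$. Let $V$ run over the shift-invariant subspaces of $L^2(\Rd)$ generated by finitely many continuous, compactly supported functions with orthonormal shifts, and let $\rho_V$ be the rate of innovation of $V$. Then
$$\inf_V\cN_V(\lambda\rho_V)=\frac1\lambda\qquad\text{and}\qquad\sup_V\cN_V(\lambda\rho_V)=\frac1{\lambda-1}.$$
\end{thm}

For the second equality we need a system of vectors from which no selection does better than a random one. The estimate of the mean in the next proof is the usual resolvent argument for the Marchenko--Pastur law \cite{MP}.

\begin{lem}\label{random.lem}
Let $\lambda>1$ and $y<1/(\lambda-1)$. Then there are $r\ge1$, $\tau>0$ and vectors $w_1,\ldots,w_n$ spanning ${\mathbb R}^r$ with the following property. For all nonnegative integers $m_1,\ldots,m_n$ with $\sum_jm_j\le\lambda r$, the matrix $G_m:=\tau rI+\sum_jm_jw_jw_j^T$ satisfies
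$$\max_j\,w_j^TG_m^{-1}w_j\ge y .$$
\end{lem}

\begin{proof}
Let $y_\tau$ be the positive solution $z$ of $\tau z+\lambda z/(1+z)=1$. It tends to $1/(\lambda-1)$ as $\tau\to0$. Fix $\tau>0$ and $\delta\in(0,1)$ with $(1-\delta)(y_\tau-2\delta)\ge y$. Take $n=r^3$ and let $w_1,\ldots,w_n$ be independent standard Gaussian vectors. Put $\varphi(m):=\tr G_m^{-1}$. By eigenvalue interlacing, changing one of the $m_j$ changes $\varphi(m)$ by at most $1/(\tau r)$.

Fix $m$, and set $\alpha_j:=w_j^T(G_m-m_jw_jw_j^T)^{-1}w_j$. Since $m_j$ is an integer, the Sherman--Morrison formula gives
$$r=\tr(G_m^{-1}G_m)=\tau r\varphi(m)+\sum_j\frac{m_j\alpha_j}{1+m_j\alpha_j}\le\tau r\varphi(m)+\sum_jm_j\frac{\alpha_j}{1+\alpha_j}.$$
By independence,
$$E\alpha_j=E\tr(G_m-m_jw_jw_j^T)^{-1}\le z:=E\varphi(m)+1/(\tau r).$$
Jensen's inequality now yields $1\le\tau z+\lambda z/(1+z)$, that is,
\begin{equation}\label{random.pf1}
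E\varphi(m)\ge y_\tau-1/(\tau r).
\end{equation}

Suppose that $\max_jm_j\le\sqrt r$. The gradient of $\varphi(m)$ with respect to $w_j$ is $-2m_jG_m^{-2}w_j$. So the full gradient has squared norm
$$4\sum_jm_j^2\,w_j^TG_m^{-4}w_j\le4\sqrt r\,\tr G_m^{-3}\le4\tau^{-3}r^{-3/2}.$$
An $\ell$-Lipschitz function of a standard Gaussian vector falls more than $\delta$ below its mean with probability at most $\exp(-\delta^2/(2\ell^2))$ \cite{Led}. Here this bound is $\exp(-\delta^2\tau^3r^{3/2}/8)$, while there are at most $(n+1)^{\lambda r}=\exp(O(r\log r))$ choices of $m$. Hence, with probability tending to one as $r\to\infty$, all such $m$ satisfy $\varphi(m)\ge E\varphi(m)-\delta$.

A general $m$ has at most $\lambda\sqrt r$ entries larger than $\sqrt r$. Setting them to zero changes $\varphi(m)$ by at most $\lambda/(\tau\sqrt r)$. Together with \eqref{random.pf1}, this shows that, with probability tending to one, $\varphi(m)\ge y_\tau-2\delta$ for every $m$.

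Finally, $W:=n^{-1}\sum_jw_jw_j^T$ satisfies $E\tr(W-I)^2=r(r+1)/n\to0$. So $W\ge(1-\delta)I$ with probability tending to one. When both events occur, the vectors span ${\mathbb R}^r$ and
$$\max_jw_j^TG_m^{-1}w_j\ge\tr(G_m^{-1}W)\ge(1-\delta)\varphi(m)\ge y .\qedhere$$
\end{proof}

\begin{proof}[Proof of Theorem \ref{optimal.tm}]
Given vectors $w_1,\ldots,w_n$ spanning ${\mathbb R}^r$, let $V$ consist of the functions
$$f=\sum_{k\in\Zd}\sum_{j=1}^n(w_j^Tc_k)\,\psi_j(\cdot-k),\qquad\sum_k|c_k|^2<\infty .$$
This space has $r$ continuous orthonormal generators supported in the unit cube, so $\rho_V=r$. By Corollary \ref{density.cor}, it suffices to approach the two stated values with spaces of this form.

Let $r$ be large and even, let $n=\lfloor\lambda r\rfloor>r$, and take
$$w_j=\big(\cos(2\pi jl/n),\ \sin(2\pi jl/n)\big)_{l=1}^{r/2}.$$
Then $|w_j|^2=r/2$ and $\sum_jw_jw_j^T=(n/2)I$. The peaks of all the $\psi_j(\cdot-k)$ form a set $\Gamma$ with $D(\Gamma)=n\le\lambda r$ and $N(\Gamma)=r/n$. This tends to $1/\lambda$ as $r\to\infty$.

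Next take the vectors of Lemma \ref{random.lem}, and let $D(\Gamma)\le\lambda r$. Some cell $k+[0,1)^d$ contains at most $\lambda r$ points of $\Gamma$. Let $m_j$ be the number of these points in the support of $\psi_j(\cdot-k)$. For $c\in{\mathbb R}^r$, the function $f=\sum_j(w_j^Tc)\psi_j(\cdot-k)$ satisfies
$$\|f\|_\infty=\max_j|w_j^Tc|\qquad\text{and}\qquad\sum_{\gamma\in\Gamma}|f(\gamma)|^2\le c^TG_mc .$$
Choosing $c=G_m^{-1}w_j$ gives $N(\Gamma)\ge w_j^TG_m^{-1}w_j$ for each $j$. Thus $\cN_V(\lambda r)\ge y$, and $y<1/(\lambda-1)$ was arbitrary.
\end{proof}

\section{Stability of sampling with bounded pointwise noise}\label{stability.section}

In this section, we determine when the pointwise estimate \eqref{N.def} implies the stability \eqref{stable.def}. We use the quantity
$$\kappa(\Gamma):=N(\Gamma)B_\Gamma ,$$
which, like $\cond(\Gamma)$, does not change when all samples are repeated equally often.

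\begin{thm}\label{stability.tm}
Let $d\le2$, and let $K$ be a continuous kernel satisfying \eqref{T.def}, \eqref{H.def}, and \eqref{moment.eq} with $s=d/2$. Then every relatively-separated family $\Gamma$ with $N(\Gamma)<\infty$ is stable. Moreover,
$$\cond(\Gamma)\le\Psi(\kappa(\Gamma))$$
for a finite nondecreasing function $\Psi$ that depends only on $K$. If \eqref{moment.eq} holds with $s=1$, one may take
\begin{equation}\label{stability.eq}
\Psi(\kappa)=C(1+\kappa)^2\ \text{ for }d=1,\qquad\Psi(\kappa)=e^{C(1+\kappa)}\ \text{ for }d=2 .
\end{equation}
\end{thm}

The next theorem shows that the dimension, the moment and the growth rates are all sharp. Its examples satisfy the conditions of \cite{NS}.

\begin{thm}\label{counter.tm}
Let $V_0$ be the space of square-integrable continuous multilinear splines on the grid $\Zd$. Its orthogonal projection satisfies \eqref{moment.eq} for all $s$.
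\begin{itemize}
\item[(i)] For $d\ge3$, the set $\Gamma_0$ of midpoints of the edges of $\Zd$ has $N(\Gamma_0)<\infty$ in $V_0$, but it is not stable.
\item[(ii)] For $d\le2$, there are stable sets $\Gamma_L$ for $V_0$ with $\kappa(\Gamma_L)\to\infty$ such that $\cond(\Gamma_L)\ge c\,\kappa(\Gamma_L)^2$ if $d=1$, and $\cond(\Gamma_L)\ge c\,e^{c\kappa(\Gamma_L)}$ if $d=2$.
\item[(iii)] For $d\le2$ and $0\le s<d/2$, there are a space whose kernel satisfies \eqref{moment.eq} and a translate $\Gamma$ of $\Zd$ such that $N(\Gamma)<\infty$ but $\Gamma$ is not stable.
\end{itemize}
\end{thm}

\begin{proof}[Proof of Theorem \ref{stability.tm}]
Write $N=N(\Gamma)$ and $\kappa=\kappa(\Gamma)$. Let $\eta$ be an even, continuous, compactly supported function with $0\le\eta\le\eta(0)=1$. Let $w$ be a nondecreasing function with $\|\eta-\eta(\cdot-t)\|_2\le w(|t|)$. For $f\in V$ and $x\in\Rd$, set $g_x:=T(\eta(\cdot-x)f)\in V$. Since $Tf=f$,
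$$e(x,z):=g_x(z)-\eta(z-x)f(z)=\int K(z,y)\big(\eta(y-x)-\eta(z-x)\big)f(y)dy .$$
Applying \eqref{N.def} to $g_x$ at the point $x$ gives
\begin{multline}\label{stability.pf1}
|f(x)|\le|e(x,x)|+\Big(N\sum_\gamma|e(x,\gamma)|^2\Big)^{1/2}\\
+\Big(N\sum_\gamma\eta(\gamma-x)^2|f(\gamma)|^2\Big)^{1/2}.
\end{multline}

We take $L^2$ norms in $x$. The first term on the right is at most $(H(1-\eta))*|f|$. For the second term, put $\tilde H(t):=H(t)w(2+|t|)$. By Minkowski's inequality,
$$\|e(\cdot,\gamma)\|_2\le\int|K(\gamma,y)|\,w(|\gamma-y|)\,|f(y)|dy\le(\tilde H*|f|)(z)$$
for every $z\in\gamma-[0,1]^d$. These cubes overlap at most $B_\Gamma$ times, so the second term has norm at most $\sqrt\kappa\,\|\tilde H\|_1\|f\|_2$. The third term has squared norm $N\|\eta\|_2^2\sum_\gamma|f(\gamma)|^2$. Hence the condition
\begin{equation}\label{stability.pf2}
\int H(t)(1-\eta(t))dt+\sqrt\kappa\int H(t)w(2+|t|)dt\le\frac12
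\end{equation}
implies $\|f\|_2^2\le4N\|\eta\|_2^2\sum_\gamma|f(\gamma)|^2$. With \eqref{bessel.eq}, it therefore implies
\begin{equation}\label{stability.pf3}
\cond(\Gamma)\le4\kappa\|H\|_1^2\|\eta\|_2^2 .
\end{equation}

For $d=1$, take $\eta(x)=\max(0,1-|x|/L)$. Then $\|\eta\|_2^2\le L$ and $\|\eta'\|_2^2=2/L$, so we may use
$$w(r)=2\min(rL^{-1/2},L^{1/2})\le2\sqrt r .$$
By \eqref{moment.eq} with $s=1/2$ and dominated convergence, both integrals in \eqref{stability.pf2} tend to zero as $L\to\infty$. The least integer $L\ge1$ for which \eqref{stability.pf2} holds is nondecreasing in $\kappa$, and \eqref{stability.pf3} provides $\Psi$. If the first moment is finite, the two integrals are $O(1/L)$ and $O(L^{-1/2})$, so $L=C(1+\kappa)$ suffices.

For $d=2$, take $L>1$ and
\begin{equation}\label{logcutoff.eq}
\eta(x)=\max\Big(0,\,1-\frac{\log(1+|x|)}{\log L}\Big).
\end{equation}
Then $\|\eta\|_2^2\le\pi L^2$, $1-\eta(t)\le|t|/\log L$ and $\|\nabla\eta\|_2^2\le2\pi/\log L$. We may use $w(r)=r(2\pi/\log L)^{1/2}$, and \eqref{stability.pf2} holds for $\log L=C(1+\kappa)$. In both dimensions, \eqref{stability.eq} now follows from \eqref{stability.pf3}.
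\end{proof}

For the examples we need the classical estimates for effective resistances in $\Zd$. Let $e_1,\ldots,e_d$ be the standard basis and set
$$\cE(c):=\sum_{k\in\Zd}\sum_{j=1}^d|c_{k+e_j}-c_k|^2 .$$

\begin{lem}\label{energy.lem}
Let $c\in\ell^2(\Zd)$ and $k,l\in\Zd$.
\begin{itemize}
\item[(a)] $|c_{k+e_j}-c_k|^2\le\cE(c)/d$ for $1\le j\le d$.
\item[(b)] If $d\ge3$, then $|c_k|^2\le g_d\,\cE(c)$ for a finite constant $g_d$.
\item[(c)] If $L\ge2$ and $|k-l|\le L$, then $|c_k-c_l|^2$ is at most $CL\,\cE(c)$ for $d=1$, and at most $C(\log L)\cE(c)$ for $d=2$.
\end{itemize}
\end{lem}

\begin{proof}
We have $\cE(c)=\int\Delta|\hat c|^2$ over $[-1/2,1/2]^d$, where $\Delta(\xi)=4\sum_j\sin^2\pi\xi_j\ge16|\xi|^2$. By the Cauchy--Schwarz inequality,
$$|c_k|^2\le\cE(c)\int\frac{d\xi}{\Delta(\xi)},\qquad|c_k-c_l|^2\le\cE(c)\int\frac{4\sin^2(\pi(k-l)\cdot\xi)}{\Delta(\xi)}d\xi .$$
The first integral is finite for $d\ge3$. The second equals $1/d$ for $k-l=e_j$, by symmetry. It is at most $C\int\min(L^2,|\xi|^{-2})d\xi$ for $|k-l|\le L$.
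\end{proof}

\begin{proof}[Proof of Theorem \ref{counter.tm}]
The orthogonal projection onto $V_0$ is a tensor power of the exponentially decaying kernel $K_1$ in \cite[Remark 2.1]{NS}. For $f\in V_0$ put $c_k:=(-1)^{k_1+\cdots+k_d}f(k)$. Then $\|f\|_\infty=\|c\|_\infty$, the norms $\|f\|_2$ and $\|c\|_2$ are equivalent, and
$$\sum_{\gamma\in\Gamma_0}|f(\gamma)|^2=\tfrac14\cE(c).$$
For even $L\ge2$ let $\Gamma_L:=\Gamma_0\cup L\Zd$. The sequence $c_k=\max(0,L/2-\max_j|k_j-L/2|)$ vanishes on $L\Zd$ and satisfies $\cE(c)\le CL^{-2}\|c\|_2^2$. So the lower bound in \eqref{stable.def} is at most $CL^{-2}$, both for $\Gamma_L$ and for $\Gamma_0$. Testing on one hat function shows that the upper bound is at least a positive constant. Hence $\cond(\Gamma_L)\ge cL^2$, and $\Gamma_0$ is not stable.

\smallskip
(i): By Lemma \ref{energy.lem}(b), $N(\Gamma_0)\le4g_d$.

\smallskip
(ii): Compare $c_k$ with the value at a nearest point of $L\Zd$, and use Lemma \ref{energy.lem}(c). Since $B_{\Gamma_L}\le C$, we obtain $\kappa(\Gamma_L)\le CL$ for $d=1$ and $\kappa(\Gamma_L)\le C\log L$ for $d=2$. With $\cond(\Gamma_L)\ge cL^2$, this gives the stated lower bounds. By Theorem \ref{stability.tm}, the sets $\Gamma_L$ are stable and $\kappa(\Gamma_L)\to\infty$.

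\smallskip
(iii): Choose $\beta$ with $s<\beta<d/2$. Put $p(\xi)=d^{-1}\sum_j\cos^2\pi\xi_j$, and let $(\mu_k)$ be the Fourier coefficients of
$$\hat\mu:=(1-p)^{\beta/2}=1-\sum_{n\ge1}\alpha_np^n,\qquad0<\alpha_n=O(n^{-1-\beta/2}).$$
The Fourier coefficients of $p^n$ form the law of a lazy random walk after $n$ steps, whose moment of order $s$ is at most $n^{s/2}$. Thus $\sum_k(1+|k|^s)|\mu_k|<\infty$. Also $1/\hat\mu$ is square-integrable on the torus, because $2\beta<d$.

Use the kernel \eqref{biorth.eq} with $\phi=\psi_0+\sum_k\mu_k\psi_1(\cdot-k)$ and $\tilde\phi=\psi_0/\|\psi_0\|_2^2$. It satisfies \eqref{moment.eq}, and its range consists of the functions
$$f=\sum_k\big(c_k\psi_0(\cdot-k)+(\mu*c)_k\psi_1(\cdot-k)\big),\qquad c\in\ell^2(\Zd).$$
Let $\Gamma$ be the set of peaks of the $\psi_1(\cdot-k)$. Then $\sum_\gamma|f(\gamma)|^2=\|\mu*c\|_2^2$. Since $\|c\|_\infty\le\|1/\hat\mu\|_2\|\mu*c\|_2$, we have $N(\Gamma)<\infty$. Since $\hat\mu$ is continuous and $\hat\mu(0)=0$, the set $\Gamma$ is not stable.
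\end{proof}

\section{Condition numbers of sampling with nearly minimal noise}\label{condition.section}

By Theorem \ref{density.tm}, the product $N(\Gamma)D(\Gamma)$ is at least $\rho$. In this section, we determine how well conditioned a family can be when this bound is nearly attained. The condition number matters in practice because it governs the speed of the frame algorithm for the least squares reconstruction.

\begin{thm}\label{condition.tm}
Let $K$ be a continuous kernel satisfying \eqref{T.def} and \eqref{H.def}, with $\rho>0$. For $0<\eps\le1$, let $\chi_V(\eps)$ be the infimum of $\cond(\Gamma)$ over the stable relatively-separated families with $N(\Gamma)D(\Gamma)\le(1+\eps)\rho$.
\begin{itemize}
\item[(i)] In every dimension, $\chi_V(\eps)\le C/\eps$.
\item[(ii)] If $d\le2$ and \eqref{moment.eq} holds with $s=d/2$, then $\chi_V(\eps)\le C$.
\item[(iii)] For each $d\ge3$ there is a shift-invariant space $V$, with one continuous compactly supported generator and with $H$ compactly supported, such that $\chi_V(\eps)\ge c/\eps$ for all $0<\eps\le1$.
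\end{itemize}
\end{thm}

\begin{proof}
(i) and (ii): Apply Theorem \ref{density.tm}(i) with $a=\rho$ and $b=3/\eps$. The resulting family satisfies
$$N(\Gamma)\le1/b,\qquad B_\Gamma\le Cb,\qquad N(\Gamma)D(\Gamma)\le(1+1/b)^2\rho\le(1+\eps)\rho .$$
By \eqref{density.eq1} and \eqref{bessel.eq}, $\cond(\Gamma)\le B_\Gamma\|H\|_1^2/\rho\le C/\eps$. This proves (i). Since $\kappa(\Gamma)\le C$, part (ii) follows from Theorem \ref{stability.tm}.

\bigskip
(iii): Put $q:=(2dg_d)^{-1/2}$, with $g_d$ from Lemma \ref{energy.lem}. Use the kernel \eqref{biorth.eq} with
$$\phi=q\psi_0+\sum_{j=1}^d\big(\psi_j(\cdot+e_j)-\psi_j\big),\qquad\tilde\phi=\frac{\psi_0}{q\|\psi_0\|_2^2}.$$
Then $\rho=1$, and $V$ consists of the functions
$$f_c=\sum_k\Big(qc_k\psi_0(\cdot-k)+\sum_{j=1}^d(c_{k+e_j}-c_k)\psi_j(\cdot-k)\Big),\qquad c\in\ell^2(\Zd).$$
We show that samples on the translates of $\psi_0$ are needed for stability but are wasteful for the noise.

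Let $\Gamma$ be stable and relatively-separated, with optimal bounds $A$ and $A'$ in \eqref{stable.def}. Write $N=N(\Gamma)$. Consider the $L^d$-dimensional space of sequences $c$ supported in $\{1,\ldots,L\}^d$. The corresponding $f_c$ are supported in $Q=(0,L+1)^d$. Let $n=\#(\Gamma\cap Q)$, and let $n_0$ of these points lie in supports of translates of $\psi_0$. Let $P$ and $P_*$ be the positive definite matrices of the forms $\sum_\gamma|f_c(\gamma)|^2$ and $\cE(c)/d$ on this space.

The form $\cE(c)$ is a sum of at most $d(L+1)^d$ squared differences. Each difference is a value of $f_c$, so its squared modulus is at most $N\langle Pc,c\rangle$. Hence
$$\tr(P^{-1}P_*)\le N(L+1)^d .$$
By Lemma \ref{energy.lem}(a) and (b), $|f_c(x)|^2\le\langle P_*c,c\rangle$ for all $x$, and $|f_c(x)|^2\le\frac12\langle P_*c,c\rangle$ on the supports of the translates of $\psi_0$. Hence
$$\tr(P_*^{-1}P)\le n-n_0/2 .$$
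The Cauchy--Schwarz inequality for the eigenvalues of $P^{-1}P_*$ gives
\begin{equation}\label{condition.pf1}
L^{2d}\le N(L+1)^d(n-n_0/2).
\end{equation}

Now let $c$ be the indicator of $\{1,\ldots,L\}^d$. Only $O(L^{d-1})$ of its differences are nonzero, so
$$Aq^2\|\psi_0\|_2^2L^d\le A\|f_c\|_2^2\le q^2n_0+CB_\Gamma L^{d-1}.$$
Insert this lower bound for $n_0$ in \eqref{condition.pf1} and let $L\to\infty$. We obtain
$$N\,D(\Gamma)\ge1+\tfrac12\|\psi_0\|_2^2\,NA .$$
Finally, $\|\phi\|_\infty^2\le NA'\|\phi\|_2^2$ by \eqref{N.def}, so $NA\ge c/\cond(\Gamma)$. Thus $ND(\Gamma)\le1+\eps$ forces $\cond(\Gamma)\ge c/\eps$.
\end{proof}

\section{Pointwise noise near the critical density in the Fock space}\label{fock.section}

The spaces in Section \ref{optimal.section} depend on the ratio $D/\rho$. In this section, we fix a space in which the noise is unbounded as $D\downarrow\rho$, and we find its order of growth.

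For $\alpha>0$, let ${\mathcal F}_\alpha$ be the space of entire functions $F$ with $F(z)e^{-\alpha\pi|z|^2/2}\in L^2({\mathbb C})$. The space $V=\{Fe^{-\pi|z|^2/2}:F\in{\mathcal F}_1\}$ is the range of the kernel
$$K(z,w)=e^{\pi z\bar w-\pi|z|^2/2-\pi|w|^2/2},\qquad|K(z,w)|=e^{-\pi|z-w|^2/2}.$$
This kernel satisfies \eqref{H.def}, although not the regularity condition of \cite{NS}, and $\rho=1$.

\begin{thm}\label{fock.tm}
For the Fock space $V$ on ${\mathbb C}={\mathbb R}^2$ and $0<\eps\le1/2$,
$$c\log(1/\eps)\le\cN_V(1+\eps)\le C\log(1/\eps).$$
\end{thm}

We use the theorem of Seip and Wallst\'en \cite{SW} that a uniformly separated set of upper Beurling density less than $\alpha$ is interpolating for ${\mathcal F}_\alpha$. Applying it to the set with one point added, we see that some nonzero function in ${\mathcal F}_\alpha$ vanishes on the set. The interpolation formula below is also of the type used in \cite{SW}.

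\begin{proof}
{\em Upper bound.} Let $\Lambda$ be the square lattice of density $\alpha=1+\eps$, and let $\sigma_\Lambda$ be its Weierstrass function. The function $|\sigma_\Lambda(z)|e^{-\alpha\pi|z|^2/2}$ is $\Lambda$-periodic. It is therefore comparable to $\dist(z,\Lambda)$, uniformly in $\eps$, and $|\sigma_\Lambda'(\omega)|=e^{\alpha\pi|\omega|^2/2}$ for $\omega\in\Lambda$. For $F\in{\mathcal F}_1$ and $z\notin\Lambda$, apply the residue theorem to
$$w\longmapsto\frac{F(w)e^{\eps\pi\bar z(w-z)}}{\sigma_\Lambda(w)(w-z)}$$
on large squares whose sides run midway between lattice points. The boundary integrals tend to zero, and so
$$F(z)=\sum_{\omega\in\Lambda}F(\omega)e^{\eps\pi\bar z(\omega-z)}\frac{\sigma_\Lambda(z)}{\sigma_\Lambda'(\omega)(z-\omega)}.$$
For $f=Fe^{-\pi|z|^2/2}$ this gives
$$|f(z)|\le C\sum_{\omega\in\Lambda}|f(\omega)|\,\frac{e^{-\eps\pi|z-\omega|^2/2}}{1+|z-\omega|}.$$
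By the Cauchy--Schwarz inequality, $N(\Lambda)\le C\log(1/\eps)$.

\smallskip
{\em Lower bound.} By Corollary \ref{density.cor} we may assume that $\eps$ is small, and in particular that $\eps\le1/8$. Let $D(\Gamma)\le1+\eps$, and now set $\alpha=1+2\eps$. Take a square lattice $\Lambda$ of density strictly between $1+\eps$ and $\alpha$. Comparing the numbers of points in the tiles of a coarse square tiling, we obtain an injection of $\Gamma$ into $\Lambda$ with bounded displacement. For large $m$, the preimages of the $m^2$ cosets of $m\Lambda$ are uniformly separated and have density less than $\alpha/m^2$. On each of them some nonzero function in ${\mathcal F}_{\alpha/m^2}$ vanishes. The product $G$ of these functions vanishes on $\Gamma$, counting multiplicities, and $|G(z)|e^{-\alpha\pi|z|^2/2}\to0$ at infinity.

Let this last function attain its maximum at $z_0$. Translating $\Gamma$ does not change $N(\Gamma)$. So we may replace $\Gamma$ by $\Gamma-z_0$ and $G$ by a multiple of $G(z+z_0)e^{-\alpha\pi\bar z_0z}$, and assume that
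$$G(0)=1,\qquad|G(z)|\le e^{\alpha\pi|z|^2/2}.$$
Jensen's formula then gives, with an absolute constant,
\begin{equation}\label{fock.pf1}
\#\{\gamma\in\Gamma:\ |\gamma|\le r\}\le Cr^2\quad\text{for all }r>0 .
\end{equation}

Put $g(z)=G(z)e^{-\pi|z|^2/2}$. Then $|g(z)|\le e^{\eps\pi|z|^2}$, and $g(z)=\int K(z,w)g(w)dw$ by the mean value property. Let $\eta$ be the function \eqref{logcutoff.eq} with $L=\eps^{-1/2}$, and set $f:=T(\eta g)\in V$. For $|z|\le2L$ and all $w$,
$$|K(z,w)g(w)|\le Ce^{-\pi|z-w|^2/4},\qquad|\eta(w)-\eta(z)|\le\frac{|z-w|(1+|z-w|)}{(1+|z|)\log L}.$$
Therefore
$$|f(z)-\eta(z)g(z)|\le\frac{C}{(1+|z|)\log L}\quad\text{for }|z|\le2L .$$
For $|z|>2L$ we have $|f(z)|\le CL^2e^{-\pi|z|^2/8}\le C|z|^{-2}$. Since $g$ vanishes on $\Gamma$, these estimates and \eqref{fock.pf1} give
$$\sum_{\gamma\in\Gamma}|f(\gamma)|^2\le\frac C{\log L},\qquad|f(0)|\ge1-\frac C{\log L}\ge\frac12 .$$
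Hence $N(\Gamma)\ge c\log L$.
\end{proof}

\appendix
\section{Reproducing kernel subspaces associated with idempotent integral operators}

In this appendix, we record the basic properties of $V$ and describe the spaces that satisfy our assumptions. Compare \cite[Appendix]{NS}.

\subsection{Reproducing kernel property}

\begin{lem}\label{basic.lem}
Let $K$ be a continuous kernel satisfying \eqref{T.def} and \eqref{H.def}. Then $V$ is a closed space of bounded continuous functions, and $K(\cdot,y)\in V$ for all $y$. The map $x\mapsto k_x$ is norm continuous, and both $\|K\|_\infty$ and $\sup_x\|k_x\|_2$ are at most $\|H\|_1$. For $f\in V$,
\begin{equation}\label{local.eq}
\sup_{x'\in x+[-1,1]^d}|f(x')|\le(H*|f|)(x).
\end{equation}
For relatively-separated $\Gamma$,
\begin{equation}\label{bessel.eq}
\sum_{\gamma\in\Gamma}|K(\gamma,y)|\le B_\Gamma\|H\|_1,\qquad\sum_{\gamma\in\Gamma}|f(\gamma)|^2\le B_\Gamma\|H\|_1^2\|f\|_2^2 .
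\end{equation}
\end{lem}

\begin{proof}
We have $|K(x',y)|\le H(x-y)$ whenever $x'-x\in[-1,1]^d$. Integrating in $x$ gives $\|H\|_\infty=\|K\|_\infty\le\|H\|_1$, and so $\|H\|_2\le\|H\|_1$. By dominated convergence, $x\mapsto K(x,\cdot)$ and $y\mapsto K(\cdot,y)$ are continuous into $L^2$. The range of the bounded idempotent $T$ is closed, and $k_x$ is the orthogonal projection of $\overline{K(x,\cdot)}$ onto it. The continuous kernels of $T^2$ and $T$ coincide, so $K(\cdot,y)\in V$. The estimate \eqref{local.eq} follows from $f=Tf$. To obtain \eqref{bessel.eq}, integrate the bounds for $|K(\gamma,y)|$ and $|f(\gamma)|^2$ over $x\in\gamma-[0,1]^d$ and sum over $\gamma$.
\end{proof}

\subsection{Examples}
Let $\omega_\delta(K)$ be the modulus of continuity of $K$ in both variables, and set
$$h(t)=\sup_z|K(t+z,z)|,\qquad h_\delta(t)=\sup_z\omega_\delta(K)(t+z,z).$$
The decay and regularity conditions of \cite{NS} are $\|h\|_1<\infty$ and $\lim_{\delta\to0}\|h_\delta\|_1=0$. They imply \eqref{H.def}, since $H$ is dominated by finitely many translates of $h+h_\delta$. The kernel $\int K(x,z)K(z,y)dz$ defines the same operator, satisfies the same conditions, and is continuous. So our results apply to all the spaces of \cite{NS} with $p=2$.

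In particular, let $\phi_i$ and $\tilde\phi_i$, $1\le i\le r$, be real continuous functions in the Wiener amalgam space whose integer shifts are biorthogonal. Then
\begin{equation}\label{biorth.eq}
K(x,y)=\sum_{i=1}^r\sum_{k\in\Zd}\phi_i(x-k)\tilde\phi_i(y-k)
\end{equation}
satisfies the conditions of \cite{NS}, and the shifts of the $\phi_i$ form a Riesz basis of its range. Integrating $K(x,x)$ over a unit cube shows that $\rho=r$. If the $\tilde\phi_i$ have compact support and $\sum_k|k|^s\sup_{k+[0,1]^d}|\phi_i|<\infty$ for each $i$, then \eqref{moment.eq} holds.

\end{document}
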